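\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE\bf Asymptotically stable Filippov semiflows\\ are quotients of linear ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jongeneel recently linearized asymptotically stable semiflows away from the equilibrium, assuming that the vector field is locally Lipschitz there. We remove both restrictions by linearizing the space of solutions. Consider any $n$-dimensional Filippov system with unique forward solutions and an asymptotically stable equilibrium; sliding modes are allowed. We prove that the time shift on the maximal solutions in the basin is topologically conjugate to $\dot y=-y$ on a star-shaped open subset of $\R^n$, which is all of $\R^n$ when these solutions are complete. The semiflow on the basin is thus a quotient of a linear one, and the quotient map is a uniform limit of homeomorphisms. The same holds for all continuous asymptotically stable semiflows on $n$-manifolds if and only if $n\le3$. For systems in our class whose solutions merge only at the equilibrium, we obtain a complete classification up to conjugacy.
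\end{abstract}

\section{Introduction}
The Hartman-Grobman theorem provides continuous coordinates in which a flow is linear near a hyperbolic equilibrium \cite{Hartman}. Asymptotic stability can take the place of hyperbolicity, and the coordinates then become global. Completing an argument sketched in \cite{GSW}, Kvalheim and Sontag \cite{KS} proved that the flow of a complete, uniquely integrable, continuous vector field is conjugate to $\dot y=-y$ on the whole basin of an asymptotically stable equilibrium. The smoothness of this conjugacy is studied further in \cite{Gasanov}.

Discontinuous feedback leads outside this setting, since solutions may merge and only a \textit{semiflow} remains. This is a continuous map $(t,x)\mapsto\varphi^t(x)$, defined for $t\ge0$, with $\varphi^0=\mathrm{id}$ and $\varphi^{s+t}=\varphi^s\circ\varphi^t$. The strongest linearization theorem that we know for such systems is due to Jongeneel \cite[Thm.~II.2]{J}. It concerns locally essentially bounded vector fields that are locally Lipschitz away from the asymptotically stable equilibrium $x_*$, for instance
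\begin{equation}\label{eq:normalized}
\dot x=-x/\|x\|\quad(x\ne0),\qquad x_*=0 .
\end{equation}
For each $r>0$, it gives coordinates on the basin in which solutions obey $\dot y=-y$ until they reach the ball of radius $r$. Without backward completeness, this is asserted on an annulus only.

That theorem leaves the dynamics near $x_*$ undetermined, and it allows solutions to merge at $x_*$ only. The second restriction rules out sliding modes. Our running example is
\begin{equation}\label{eq:sliding}
\dot x_1=-x_1,\qquad \dot x_2=-\operatorname{sgn}(x_2),
\end{equation}
understood in the sense of Filippov \cite{Filippov}. For $t>0$, the map $\varphi^t$ is not injective near any point of the $x_1$-axis. Hence no change of coordinates makes \eqref{eq:sliding} linear outside a compact set. Allowing non-injective maps \textit{into} a linear space does not help in general. Indeed, if all solutions reach $x_*$ in finite time, then every map $q$ with $q\circ\varphi^t=e^{tA}\circ q$ is constant.

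We show that both obstructions disappear when the map goes in the opposite direction. Take any Filippov system with unique forward solutions and an asymptotically stable equilibrium. Theorem~\ref{thm:main} gives a proper continuous map $p$, from a star-shaped open set $\Omega\subseteq\R^n$ onto the $n$-dimensional basin, such that
\begin{equation}\label{eq:factor}
\varphi^t(p(y))=p(e^{-t}y)\qquad\text{for all }y\in\Omega,\ t\ge0 .
\end{equation}
No neighbourhood is excluded and time is not rescaled. The points of $p^{-1}(x)$ correspond one-to-one to the possible pasts of $x$, and this makes $(\Omega,p)$ essentially unique. Moreover, an arbitrarily small perturbation turns $p$ into a homeomorphism, without changing it over a given closed set of points with a unique past. This contains \cite[Thm.~II.2]{J} and the topological part of \cite[Thm.~2]{KS}. It also leads to a classification of all systems considered in \cite{J} (Corollary~\ref{cor:class}). In dimension at most three, no vector field is needed.

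Several ideas are borrowed. Passing from states to trajectories is a classical way to restore invertibility; see \cite{GMV,Suda} for Filippov systems and inclusions. Our contribution is to identify the resulting space and its dynamics. For this we combine Cellina's approximate selections \cite{AC} with Brown's theorem on inverse limits \cite{Brown}, a tool familiar in dynamics from \cite{BM}. The radial coordinate is a time of flight, as in \cite{GSW,KS,J}. In low dimensions we use generalized manifolds, as Chewning and Owen did for flows \cite{CO}.

\textit{Notation}. Manifolds are Hausdorff, second countable and without boundary, and $n\ge1$. We write $B(0,r)$ for the open Euclidean ball. \textit{Star-shaped} sets are non-empty and star-shaped with respect to $0$. A map $G:\R^n\to\R^n$ is \textit{homogeneous} if $G(\lambda y)=\lambda G(y)$ for all $\lambda\ge0$. A non-empty compact metric space is \textit{cell-like} if it embeds in a manifold so as to be contractible within each of its neighbourhoods; this property does not depend on the embedding \cite{Lacher}. Homology is singular and cohomology is \v{C}ech, both with $\mathbb Z/2$ coefficients, and $H^*_c$ has compact supports. A compact space is \textit{acyclic} if it has the cohomology of a point.

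\section{Main result}
The basin of an asymptotically stable equilibrium is open and forward invariant, so we take it as the state space $M$. Excluding a boundary loses nothing in comparison with \cite{J}, whose conclusion forces the basin to be homeomorphic to $\R^n$.

A set-valued vector field $F:M\rightrightarrows TM$ satisfies the \textit{basic conditions} if it is locally bounded, has a closed graph, and has non-empty compact convex values. The Filippov regularization of any measurable, locally essentially bounded vector field is of this kind. Solutions of $\dot x\in F(x)$ are locally absolutely continuous curves that satisfy the inclusion almost everywhere.

\begin{assumption}\label{ass}
The point $x_*$ is a globally asymptotically stable equilibrium of a semiflow $\varphi$ on a topological $n$-manifold $M$, and at least one of the following holds.
\begin{enumerate}
\item[(A1)] $M$ is smooth, and there is an $F$ satisfying the basic conditions such that, for every $x\in M$, the curve $t\mapsto\varphi^t(x)$ is the unique forward solution of $\dot x\in F(x)$ starting at $x$.
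\item[(A2)] $n\le3$.
\end{enumerate}
\end{assumption}

The difficulty is that a level set of a Lyapunov function no longer parametrizes the orbits, because orbits can merge before and after crossing it. We therefore keep track of entire histories.

A \textit{trajectory} is a curve $\gamma:I\to M$, on an interval $I\supseteq[0,\infty)$, such that $\gamma(s+t)=\varphi^t(\gamma(s))$ for all $s\in I$ and $t\ge0$. Under (A1), these are exactly the solutions defined on such intervals. Let $\cS$ be the set of \textit{maximal} trajectories, those without a proper extension. We give $\cS$ the compact-open topology, generated by the sets
\[
\{\gamma:J\subseteq\operatorname{dom}\gamma,\ \gamma(J)\subseteq O\}
\]
with $J\subset\R$ compact and $O\subseteq M$ open. It is Hausdorff, since distinct maximal trajectories differ at some common time. The \textit{shift} $\gamma\mapsto\gamma(\cdot+t)$, $t\ge0$, acts on $\cS$. A point $x$ has a \textit{unique past} if exactly one $\gamma\in\cS$ has $\gamma(0)=x$.

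A \textit{linear model} of $\varphi$ consists of a star-shaped open set $\Omega\subseteq\R^n$ and a proper continuous map $p:\Omega\to M$ such that
\[
\gamma_y(t):=p(e^{-t}y),\qquad \operatorname{dom}\gamma_y:=\{t:e^{-t}y\in\Omega\},
\]
defines a bijection $y\mapsto\gamma_y$ from $\Omega$ onto $\cS$. In particular, \eqref{eq:factor} holds and $p(0)=x_*$. Also, $p$ is onto, because every trajectory has a maximal extension.

\begin{theorem}[A global Hartman-Grobman theorem without backward uniqueness]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(I)]
\item The semiflow $\varphi$ has a linear model $(\Omega,p)$, and the fibres of $p$ are cell-like. The map $y\mapsto\gamma_y$ is a homeomorphism that conjugates $\dot y=-y$ on $\Omega$ to the shift on $\cS$. We have $\Omega=\R^n$ if and only if all maximal trajectories are defined on $\R$.
\item Let $d$ be a metric inducing the topology of $M$, let $\varepsilon>0$, and let $C\subseteq M$ be a closed, possibly empty, set of points with a unique past. There is a homeomorphism $h:M\to\Omega$, with $h(x_*)=0$ and $h^{-1}=p$ on $p^{-1}(C)$, such that for all $t\ge0$
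\begin{align}
&h(\varphi^t(x))=e^{-t}h(x)\quad\text{if }x,\varphi^t(x)\in C,\label{eq:exact}\\
&d\big(\varphi^t(x),h^{-1}(e^{-t}h(x))\big)<\varepsilon\quad\text{for all }x\in M.\label{eq:approx}
\end{align}
\item Two such semiflows, with linear models $(\Omega,p)$ and $(\Omega',p')$, are topologically conjugate if and only if some homogeneous homeomorphism $G$ of $\R^n$ carries $\Omega$ onto $\Omega'$ and the fibres of $p$ onto those of $p'$. For two models of the same semiflow, one can take $p'\circ G=p$.
\end{enumerate}
\end{theorem}

The proof uses the following published results.

\textit{(F1) Lyapunov functions.} Under (A1), there is a smooth proper $V:M\to[0,\infty)$ with $V^{-1}(0)=\{x_*\}$ and $\mathrm dV(x)v<0$ for all $x\ne x_*$ and $v\in F(x)$; see \cite{CLS} and \cite[Cor.~13]{MT}. The positive level sets of such a function are homeomorphic to $\Sph^{n-1}$. This follows from \cite{Wilson} and the topological Poincar\'e conjecture, see \cite[Prop.~2]{KS}.

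\textit{(F2) Cell-like approximation.} Let $f:Y\to U$ be a proper continuous surjection of $n$-manifolds with cell-like fibres. For each compatible metric $D$ on $U$ and each continuous $\eta:U\to(0,\infty)$, there is a homeomorphism $g:Y\to U$ with $D(g(y),f(y))<\eta(f(y))$ for all $y$. See \cite{Armentrout,Siebenmann} for $n\neq4$ and \cite{Quinn} for $n=4$. We only need open sets $Y\subseteq\R^n$, so the classical proviso about fake $3$-cells plays no role.

\textit{(F3) Acyclic maps and duality.} A proper surjection of locally compact metrizable spaces with acyclic fibres induces isomorphisms on $H^*$ and $H_c^*$ (Vietoris-Begle), and an inverse limit of acyclic compact spaces is acyclic \cite[Ch.~II]{Bredon}. Let $N$ be an $n$-manifold with diagonal $\Delta\subset N^2$ and orientation class $\omega\in H^n(N^2,N^2\setminus\Delta)$. For compact $E\subset N$, the slant product $z\mapsto\omega/z$ is an isomorphism $H_{n-i}(N,N\setminus E)\to H^i(E)$ \cite[Thm.~6.2.17]{Spanier}.

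\textit{(F4) Cohomology manifolds.} Suppose that a locally compact, separable, metrizable, finite-dimensional space has a basis of open sets $U$ with $H_c^*(U)\cong H_c^*(\R^n)$, and that inclusions between these sets induce isomorphisms on $H^*_c$. Then it is a cohomology $n$-manifold over $\mathbb Z/2$. If $\Sigma\times\R$ is a cohomology $n$-manifold, then $\Sigma$ is a cohomology $(n-1)$-manifold. A separable metrizable cohomology manifold of dimension at most two is a topological manifold. See \cite[\S V.16]{Bredon} and \cite{Raymond}.

Facts (F3) and (F4) are needed only under (A2).

\begin{proof}
\textit{Step 1: the space of histories.}
For a compatible metric $d$ on $M$, put
\begin{equation}\label{eq:D}
D(x,x'):=\sup_{t\ge0}d(\varphi^t(x),\varphi^t(x')).
\end{equation}
This is a finite metric, $D\ge d$, and every $\varphi^t$ is $1$-Lipschitz for $D$. It induces the same topology as $d$. To see this, fix $x$ and $\delta>0$. Choose an open set $O\ni x_*$ whose forward orbits stay $\delta$-close to $x_*$, and a time $T$ with $\varphi^T(x)\in O$. For $x'$ near $x$, the two orbits are $\delta$-close on $[0,T]$ and $\varphi^T(x')\in O$, so $D(x,x')\le2\delta$.

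Thus $W:=D(\cdot,x_*)$ is continuous, and $W\circ\varphi^t$ decreases pointwise to $0$. By Dini's theorem, compact sets are attracted uniformly. The semiflow therefore deforms every compact set into a coordinate ball, so $M$ has the homology of a point. In particular, $M$ is connected and non-compact. By excision, $N:=M\setminus\{x_*\}$ has the homology of $\Sph^{n-1}$.

Under (A1), take $V$ from (F1). Otherwise, form $W$ from a metric whose closed balls are compact, and put
\[
V(x):=W(x)+\int_0^\infty e^{-t}W(\varphi^t(x))\,\mathrm dt .
\]
If $V(\varphi^s(x))=V(x)$ for some $s>0$, then $t\mapsto W(\varphi^t(x))$ is $s$-periodic, hence zero, and so $x=x_*$. In both cases, $V$ is continuous, proper, onto $[0,\infty)$, zero only at $x_*$, and strictly decreasing along trajectories while they are in $N$.

Let $L_c:=V^{-1}(c)$. For $0<c\le V(x)$, there is a unique time $\tau(x,c)\ge0$ at which the forward orbit of $x$ meets $L_c$. It is jointly continuous, because the strict inequalities $V(\varphi^t(x))>c$ at earlier times and $V(\varphi^t(x))<c$ at later times are open conditions on $(x,c)$. Define
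\[
P_c(x):=\varphi^{\tau(x,c)}(x),\qquad P_{a,b}:=P_a|_{L_b}:L_b\to L_a
\]
for $0<a\le b$. Then $P_{a,b}\circ P_{b,c}=P_{a,c}$. The inverse limit
\[
\Sigma:=\Big\{\sigma\in\prod_{k\ge1}L_k:P_{k,k+1}(\sigma_{k+1})=\sigma_k\text{ for all }k\Big\}
\]
is compact and metrizable. For $c>0$, set $\pi_c(\sigma):=P_c(\sigma_k)$ with any integer $k\ge c$. This is jointly continuous in $(\sigma,c)$. The next two steps prove the following statement.

\smallskip\noindent
$(\star)$ \textit{All $P_{a,b}$ and all $\pi_c:\Sigma\to L_c$ are onto, the fibres of $\pi_c$ are cell-like, and $\Sigma$ is homeomorphic to $\Sph^{n-1}$.}
\smallskip

\textit{Step 2: proof of $(\star)$ under (A1).}
We first show that $P_{a,b}$, for $a<b$, is a uniform limit of homeomorphisms.

Embed $M$ smoothly in a Euclidean space, let $\Pi_x$ be the orthogonal projection onto $T_xM$, and let $Q:=V^{-1}([a,b])$. For each $j\ge1$, cover $Q$ by finitely many open balls of radius $1/j$ with centres $z_i\in Q$. Take a subordinate smooth partition of unity $(\chi_i)$ near $Q$, choose $v_i\in F(z_i)$, and set
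\[
X_j(x):=\Pi_x\sum\nolimits_i\chi_i(x)v_i .
\]
These smooth vector fields are uniformly bounded on $Q$. For each $x\in Q$ and $\delta>0$,
\begin{equation}\label{eq:cellina}
\operatorname{dist}(X_j(x'),F(x))\le\delta
\end{equation}
holds for all $x'\in Q$ in some neighbourhood of $x$ and all $j$ beyond some index. Indeed, by upper semicontinuity, the relevant $v_i$ lie in the convex $\delta/2$-neighbourhood of $F(x)$. Moreover, $\Pi_x$ is $1$-Lipschitz and fixes $F(x)$, and $\Pi_{x'}$ is close to $\Pi_x$.

By \eqref{eq:cellina} and compactness, there is a $\nu>0$ with $\mathrm dV\,X_j\le-\nu$ on $Q$ for all large $j$. Integral curves of $X_j$ then cross $Q$, in either direction, in time at most $(b-a)/\nu$. They define a diffeomorphism $f_j:L_b\to L_a$.

Let $x_j\to x$ in $L_b$, and let $\zeta_j:[0,T_j]\to Q$ be the integral curve from $x_j$ to $f_j(x_j)$, extended by a constant after $T_j$. By Arzel\`a-Ascoli, every subsequence has a further subsequence along which $T_j\to T$ and $\zeta_j\to\zeta$ uniformly. Here $\zeta$ is Lipschitz, $\zeta(0)=x$ and $\zeta(T)\in L_a$.

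Fix $\delta>0$ and a time $t\in(0,T)$ at which $\zeta$ is differentiable. For small $s>0$ and large $j$, \eqref{eq:cellina} and convexity place $(\zeta_j(t+s)-\zeta_j(t))/s$ within $\delta$ of $F(\zeta(t))$. Letting $j\to\infty$, then $s\to0$, and then $\delta\to0$ gives $\dot\zeta(t)\in F(\zeta(t))$. Forward uniqueness yields $\zeta(T)=P_{a,b}(x)$. Since $L_b$ is compact, $f_j\to P_{a,b}$ uniformly. In particular, all $P_{a,b}$ are onto, and hence so are all $\pi_c$.

Next, $\pi_c$ is a uniform limit of homeomorphisms. This is a form of Brown's theorem \cite{Brown}; we include a short proof, \textit{cf}.~\cite{Ancel}. Let $\mathcal G$ be the closure, in the complete metric space $C(\Sigma,L_c)$, of the maps $g\circ\pi_k$ with $k\ge1$ an integer and $g:L_k\to L_c$ a homeomorphism. All members of $\mathcal G$ are onto, and $\pi_c=P_{c,k}\circ\pi_k\in\mathcal G$. Fix a metric on $\Sigma$, and let $\mathcal G_m$ consist of those members that identify no two points at distance at least $1/m$.

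By compactness, $\mathcal G_m$ is open in $\mathcal G$. It is also dense. Indeed, for $l>k$, the map $g\circ\pi_k=g\circ P_{k,l}\circ\pi_l$ is a uniform limit of maps $g\circ f\circ\pi_l$ with $f:L_l\to L_k$ a homeomorphism. These have the same fibres as $\pi_l$, and those have diameter less than $1/m$ for large $l$. By Baire's theorem, $\bigcap_m\mathcal G_m$ is dense in $\mathcal G$, and it consists of homeomorphisms. By (F1), $\Sigma$ is a topological $(n-1)$-sphere.

Finally, let $U$ be an open neighbourhood of $E:=\pi_c^{-1}(x)$. Choose an open set $O\ni x$ in $L_c$ with $\pi_c^{-1}(O)\subseteq U$, and a closed coordinate ball $O'\subset O$ centred at $x$. A homeomorphism $g$ close enough to $\pi_c$ satisfies $E\subseteq g^{-1}(O')\subseteq\pi_c^{-1}(O)$. Thus $E$ contracts within $U$.

\textit{Step 3: proof of $(\star)$ under (A2).}
For $\lambda\ge1$, define $\psi_\lambda:N\to N$ by $\psi_\lambda(x):=P_{V(x)/\lambda}(x)$. Then
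\[
\psi_1=\mathrm{id},\qquad\psi_\lambda\circ\psi_\mu=\psi_{\lambda\mu},\qquad V\circ\psi_\lambda=V/\lambda .
\]
So $\psi_\lambda$ is properly homotopic to the identity, and it acts as the identity on $H^n_c(N)$. If its closed image missed a coordinate ball $O$, then $\psi_\lambda^*$ would annihilate the non-zero image of $H^n_c(O)$ in $H^n_c(N)$. Hence $\psi_\lambda$ is onto, and so are all $P_{a,b}$ and $\pi_c$. (This is the classical absence of start points on manifolds \cite{BH}.)

We claim that each fibre $E:=\psi_\lambda^{-1}(x)$ is acyclic. By (F3), every class in $H^i(E)$ has the form $\omega/z$, where $z\in H_{n-i}(N,Z)$ for some compact $Z\subset N\setminus E$. Choose a coordinate ball $O\subset N$ around $x$ that misses $\psi_\lambda(Z)$, and let $U:=\psi_\lambda^{-1}(O)$. Points that have merged stay merged, so $\psi_\mu(U)\cap\psi_\mu(Z)=\varnothing$ for $1\le\mu\le\lambda$. Therefore
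\[
\psi_\mu\times\psi_\mu:(U\times N,U\times Z)\to(N^2,N^2\setminus\Delta)
\]
is a homotopy of pairs. Naturality of the slant product gives
\[
\omega/z=\psi_\lambda^*\big(\omega/(\psi_\lambda)_*z\big)\quad\text{in }H^i(U),
\]
where $\omega/(\psi_\lambda)_*z\in H^i(O)$. Restricting to $E$, we see that every class on $E$ is pulled back from the point $x$. This proves the claim.

The fibre $\pi_c^{-1}(x)$ is the inverse limit of the sets $\psi_{k/c}^{-1}(x)$, $k\ge c$, so it is acyclic too. Put $Y:=\Sigma\times(0,\infty)$ and, for integers $k\geq1$,
\[
q_k:Y\to N,\qquad q_k(\sigma,c):=\pi_{kc}(\sigma).
\]
These are proper surjections with acyclic fibres, and $q_k=\psi_{m/k}\circ q_m$ for $m\ge k$. As $k\to\infty$, the compact fibres through a given point of $Y$ decrease to that point. Hence the sets $q_k^{-1}(O)$, with $O\subset N$ an open coordinate ball, form a basis of $Y$. By (F3), each has the compactly supported cohomology of $\R^n$.

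Consider an inclusion between two basis sets. For large $m$, it is the preimage under $q_m$ of an inclusion $\psi_{m/k}^{-1}(O)\subseteq\psi_{m/l}^{-1}(O')$ of open subsets of $N$. Both subsets are connected by (F3), so their inclusion induces an isomorphism on $H^n_c$. By (F3) again, so does the original inclusion. Also, $\dim\Sigma\le n$, since $\Sigma$ is an inverse limit of compact subsets of $M$.

By (F4), $\Sigma$ is a closed manifold of dimension $n-1\le2$. Its cohomology is $H^*(Y)\cong H^*(N)\cong H^*(\Sph^{n-1})$, so it is a sphere. An acyclic compact subset of $\Sph^0$, $\Sph^1$ or $\Sph^2$ is a point, an arc or a non-separating plane continuum, and all of these are cell-like. This proves $(\star)$.

\textit{Step 4: proof of (I).}
For $\sigma\in\Sigma$, the times $t_k(\sigma):=\tau(\sigma_k,1)$ are continuous in $\sigma$ and strictly increasing in $k$, with $t_1=0$. Their supremum $\beta(\sigma)\in(0,\infty]$ is lower semicontinuous. The formulas
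\[
\xi_\sigma(t):=\varphi^{t+t_k(\sigma)}(\sigma_k),\qquad t>-t_k(\sigma),
\]
agree on overlaps. They define a trajectory on $(-\beta(\sigma),\infty)$ that is jointly continuous in $(\sigma,t)$. It is maximal, since $V\circ\xi_\sigma$ tends to infinity at the left endpoint.

Using $(\star)$, identify $\Sigma$ with the unit sphere of $\R^n$. Define
\begin{gather*}
\Omega:=\{\rho\sigma:\sigma\in\Sigma,\ 0\le\rho<e^{\beta(\sigma)}\},\\
p(\rho\sigma):=\xi_\sigma(-\ln\rho)\quad(\rho>0),\qquad p(0):=x_* .
\end{gather*}
The set $\Omega$ is open and star-shaped, and it contains the closed unit ball. The map $p$ is continuous away from $0$, and also at $0$ because $L_1$ is attracted uniformly. It is proper, because
\[
\{y\in\Omega:V(p(y))\le k\}=\{\rho\sigma:0\le\rho\le e^{t_k(\sigma)}\}
\]
is compact. The curves $\gamma_0\equiv x_*$ and $\gamma_{\rho\sigma}=\xi_\sigma(\cdot-\ln\rho)$ belong to $\cS$.

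Conversely, let $\gamma\in\cS$ with $\gamma(s_0)\ne x_*$ for some $s_0$, and let $\alpha:=\inf\operatorname{dom}\gamma$. Suppose that $V\circ\gamma$ is bounded. If $\alpha=-\infty$, then uniform attraction gives $\gamma(s_0)=\varphi^T(\gamma(s_0-T))\to x_*$ as $T\to\infty$, a contradiction. If $\alpha$ is finite, let $z$ be a limit point of $\gamma(s)$ as $s\downarrow\alpha$. Continuity of $\varphi$ gives $\gamma(t)=\varphi^{t-\alpha}(z)$ on $\operatorname{dom}\gamma$, so $z\in N$. By $(\star)$, $z$ lies on the forward orbit of a point of $L_{2V(z)}$, which contradicts maximality.

So $V\circ\gamma$ is unbounded, and $\gamma$ meets each $L_k$ at exactly one time $s_k$. Then $\sigma:=(\gamma(s_k))_{k\ge1}$ lies in $\Sigma$, and $y=e^{s_1}\sigma$ is the unique point of $\Omega$ with $\gamma=\gamma_y$. Hence $(\Omega,p)$ is a linear model. The criterion for $\Omega=\R^n$ follows from the definition of $\operatorname{dom}\gamma_y$.

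For any linear model, $y\mapsto\gamma_y$ is continuous and satisfies $\gamma_{e^{-t}y}=\gamma_y(\cdot+t)$. Let $Q$ be a compact neighbourhood of $\gamma(0)$, where $\gamma\in\cS$. The compact set $p^{-1}(Q)$ is mapped bijectively, hence homeomorphically, onto the neighbourhood $\{\gamma':\gamma'(0)\in Q\}$ of $\gamma$. Thus $y\mapsto\gamma_y$ is a homeomorphism.

For $x\ne x_*$, radial projection maps the compact fibre $p^{-1}(x)$ homeomorphically onto $\pi_{V(x)}^{-1}(x)$, which is cell-like. The remaining fibre $p^{-1}(x_*)$ is compact, and it is star-shaped by \eqref{eq:factor}. It is therefore cell-like as well.

\textit{Step 5: proof of (II).}
Form $D$ from the given metric $d$ as in \eqref{eq:D}. Let $U:=M\setminus C$ and $0<\delta\le\varepsilon/4$. Apply (F2) to $p:p^{-1}(U)\to U$ with
\[
\eta:=\min\{\delta,D(\cdot,C)\},\qquad D(\cdot,\varnothing):=\infty .
\]
Extend the resulting homeomorphism by $p$ on $p^{-1}(C)$. Since $p$ is one-to-one over $C$, this gives a bijection $g:\Omega\to M$. The bound $D(g(y),p(y))\le D(p(y),C)$ shows that $g$ is continuous at the points of $p^{-1}(C)$. By invariance of domain, $g$ is a homeomorphism.

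If $x_*\in C$, then $g(0)=x_*$. Otherwise, choose in advance an open coordinate ball $O\subseteq U$ around $x_*$ of $D$-diameter less than $\varepsilon/4$, and take $\delta$ so small that $g(0)\in O$. Then compose $g$ with a homeomorphism supported in $O$ that sends $g(0)$ to $x_*$. In both cases, $g(0)=x_*$, $g=p$ on $p^{-1}(C)$, and $D(g(y),p(y))<\varepsilon/2$ for all $y$.

Set $h:=g^{-1}$. Then \eqref{eq:exact} follows from \eqref{eq:factor}. For $x=g(y)$, equation \eqref{eq:factor} and the $1$-Lipschitz property give
\begin{multline*}
D\big(\varphi^t(x),g(e^{-t}y)\big)\le D\big(g(y),p(y)\big)\\
+D\big(p(e^{-t}y),g(e^{-t}y)\big)<\varepsilon .
\end{multline*}
As $d\le D$, this proves \eqref{eq:approx}.

\textit{Step 6: proof of (III).}
A conjugacy $f:M\to M'$ induces a homeomorphism $\gamma\mapsto f\circ\gamma$ between the trajectory spaces that commutes with the shifts. By Step~4, it corresponds to a homeomorphism $G:\Omega\to\Omega'$ with $p'\circ G=f\circ p$ and $G(\lambda y)=\lambda G(y)$ for $0\le\lambda\le1$. Extend $G$ to $\R^n$ by $G(y):=G(\lambda y)/\lambda$, for any sufficiently small $\lambda>0$, and extend $G^{-1}$ likewise. This is the required homogeneous homeomorphism. The choice $f=\mathrm{id}$ gives the last assertion.

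Conversely, $p$ and $p'$ are proper surjections, hence quotient maps. Any $G$ as in (III) therefore descends to a homeomorphism $M\to M'$, which is a conjugacy by \eqref{eq:factor}.
\end{proof}

If every point has a unique past, then $p$ itself is a conjugacy. For complete vector fields this is the topological statement of \cite[Thm.~2]{KS}. The next remark recovers the theorem for semiflows.

\begin{remark}[Practical linearization]\label{rem:J}
Under the hypotheses of \cite{J}, (A1) holds, and Lipschitz uniqueness shows that every $x\ne x_*$ has a unique past. Given $r>0$, dilate the model of Step~4 by $r$. Then $p^{-1}(x_*)\subset B(0,r)$, and the closure of this ball lies in $\Omega$. Part (II), with the closed set $C:=p(\Omega\setminus B(0,r))$, gives
\[
h\circ\varphi^t\circ h^{-1}(y)=e^{-t}y
\]
for all $y\in\Omega\setminus B(0,r)$ and $0\le t\le\ln(\|y\|/r)$. In the backward complete case, $\Omega=\R^n$, and this is case (I) of \cite[Thm.~II.2]{J}, with the $\mathcal K_\infty$ function $s\mapsto\ln(1+s/r)$.

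In general the identity holds on all of $\Omega\setminus B(0,r)$, not only on an annulus. To obtain case (II) of that theorem, choose $R>r$ with $\{\|y\|\le R\}\subset\Omega$, and let $c$ be the maximum of $V\circ p$ on this ball. Then compose $h$ with
\[
y\mapsto\big(1+\max\{0,V(p(y))-c\}\big)\,y .
\]
This map fixes the ball, and it is a homeomorphism $\Omega\to\R^n$ because $V\circ p$ is proper and non-decreasing along rays.
\end{remark}

The model also determines what happens inside the ball. Suppose that every $x\ne x_*$ has a unique past, and set $K:=p^{-1}(x_*)$. All other fibres are points, so $\varphi$ is conjugate to $\dot y=-y$ on $\Omega$ with the compact star-shaped set $K$ collapsed to a point. Let $T(x):=\inf\{t\ge0:\varphi^t(x)=x_*\}\in[0,\infty]$ denote the settling time.

\begin{corollary}[Classification]\label{cor:class}
Consider the semiflows in dimension $n$ that satisfy Assumption~\ref{ass} and for which every $x\ne x_*$ has a unique past.
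\begin{enumerate}[(i)]
\item Two of them are topologically conjugate if and only if a homogeneous homeomorphism of $\R^n$ carries $(\Omega,K)$ onto $(\Omega',K')$.
\item Every pair of star-shaped sets $K\subset\Omega\subseteq\R^n$, with $K$ compact and $\Omega$ open, arises from a continuous vector field on $\R^n$ that is smooth away from $x_*=0$.
\item Such a semiflow is conjugate to $\dot y=-y$ on $\R^n$ if and only if $\Omega=\R^n$ and $T=\infty$ on $M\setminus\{x_*\}$. It is conjugate to \eqref{eq:normalized} if and only if $\Omega=\R^n$ and $T$ is finite and continuous on $M\setminus\{x_*\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A homogeneous map fixes $0\in K$, so (i) follows from Theorem~\ref{thm:main}(III).

For (ii), choose a smooth $a:\Omega\to[0,\infty)$ with zero set $K$, such that $a\ge1+1/\operatorname{dist}(\cdot,\R^n\setminus\Omega)$ outside a compact subset of $\Omega$. Here $1/\infty:=0$. Define the smooth map $p(y):=\big(\int_0^1a(sy)\,\mathrm ds\big)y$. For unit vectors $u$,
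\[
p(\rho u)=\Big(\int_0^\rho a(su)\,\mathrm ds\Big)u .
\]
Along each ray, the integral vanishes on $K$, has a positive derivative beyond $K$, and diverges at the end of the ray in $\Omega$. Hence $p$ maps $K$ to $0$, and it maps $\Omega\setminus K$ diffeomorphically onto $\R^n\setminus\{0\}$. It is proper, since for $c>0$ the set $\{\|p\|\le c\}$ is the union of the segments from $0$ to the compact set $\{\|p\|=c\}$.

Set $X(p(y)):=-a(y)y$. This vector field is well defined and smooth away from $0$. It is continuous at $0$ by properness of $p$. The norm is non-increasing along its solutions, so forward solutions are unique and $0$ is stable. Differentiation shows that each $\gamma_y$ is a solution, and it converges to $0$. For $y\ne0$, it is unbounded backwards and hence maximal. By uniqueness away from $0$, every non-constant maximal solution equals exactly one $\gamma_y$. Thus $(\Omega,p)$ is a linear model.

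For (iii), let $\kappa(u):=\max\{\rho:\rho u\in K\}$ for unit vectors $u$. By \eqref{eq:factor},
\[
T(p(\rho u))=\ln(\rho/\kappa(u))\qquad\text{for }\rho u\in\Omega\setminus K .
\]
If $T=\infty$ away from $x_*$, then $K=\{0\}$ and $p$ is a conjugacy. If $\Omega=\R^n$ and $T$ is finite and continuous away from $x_*$, then $\kappa$ is positive and continuous. The homogeneous homeomorphism $\rho u\mapsto(\rho/\kappa(u))u$ then carries $K$ onto the closed unit ball. This is the set $K$ of \eqref{eq:normalized}, whose model is $p(\rho u)=\max\{0,\ln\rho\}\,u$ on $\R^n$, so (i) applies. The converses hold because conjugacies preserve settling times and domains of trajectories.
\end{proof}

For $n\ge2$, there are uncountably many conjugacy classes even with $\Omega=\R^n$. To see this, let $K$ be the union of the unit segments from $0$ to a compact set $Z\subset\Sph^{n-1}$. By (i), the homeomorphism type of $Z$ is a conjugacy invariant, and countable compact sets already provide uncountably many types. By Remark~\ref{rem:J}, all these systems look alike outside a ball.

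\begin{remark}[The bound $n\le3$ is sharp]
For each $n\ge4$, Theorem~\ref{thm:main}(I) fails for some continuous flow on $\R^n$. The construction is of a known type, \textit{cf}.~\cite{Chewning}. There is an arc in $\Sph^{n-1}$ whose complement is not simply connected. The space $Z$ obtained by collapsing this arc is not a sphere, since removing one point leaves that complement. However, by the Andrews-Curtis theorem, the suspension of $Z$ is homeomorphic to $\Sph^n$; see \cite{AndrewsCurtis} and \cite[Ch.~2]{DV}.

The open cone over $Z$ is therefore homeomorphic to $\R^n$. Its vertex is globally asymptotically stable under the flow $(z,\rho)\mapsto(z,e^{-t}\rho)$. A linear model of this flow would be a conjugacy with $\dot y=-y$ on $\R^n$. It would identify the space $Z$ of non-constant orbits with $\Sph^{n-1}$, which is impossible.
\end{remark}

\section{Examples}
We compute the model for a system with a sliding mode and for a system with a discontinuous settling time.

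\subsection{}
Consider \eqref{eq:sliding}. The maximal solutions of its second equation are $0$ and $t\mapsto\pm\max\{0,s-t\}$, with $s\in\R$. Hence a linear model is given by $\Omega=\R^2$ and
\[
p(y)=(y_1,\ell(y_2)),\qquad\ell(v):=\operatorname{sgn}(v)\max\{0,\ln|v|\},
\]
with $\ell(0):=0$. Off the sliding line, the fibres are points. Over $(x_1,0)$, the fibre is the segment $\{x_1\}\times[-1,1]$. On this segment, the sign of $y_2$ records the side from which the solution arrived, and $-\ln|y_2|$ is the time it has spent sliding.

To illustrate Theorem~\ref{thm:main}(II), fix $\delta>0$ and replace $\ell(v)$ by $\delta e^{-\delta}v$ for $|v|\le e^\delta$. This turns $p$ into a homeomorphism $h^{-1}$ of $\R^2$. The identity \eqref{eq:exact} holds with $C=\{|x_2|\ge\delta\}$. The Euclidean error in \eqref{eq:approx} is at most $\delta$, for all initial states and all $t\geq0$.

\subsection{}
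The planar system
\[
\dot x_1=-x_1,\qquad\dot x_2=-\frac{x_2}{|x_2|+x_1^2}\qquad(x\ne0)
\]
is used in \cite{J} to explain why a neighbourhood of the origin is removed there. Its solutions are complete, since $|\dot x_2|\le1$. Exactly two non-constant orbits reach the origin, namely the halves of the $x_2$-axis. So $\Omega=\R^2$, and $K$ is a union of two radial segments. A homogeneous homeomorphism carries $K$ onto $\{0\}\times[-1,1]$.

By Corollary~\ref{cor:class}, the system is globally conjugate to $\dot y=-y$ on the plane with this segment collapsed. It is conjugate neither to $\dot y=-y$, for which $K$ is a point, nor to \eqref{eq:normalized}, for which $K$ is a disc.

\section{Discussion}
Under Assumption~\ref{ass}, a semiflow differs topologically from $\dot y=-y$ on $\R^n$ in only two ways. Solutions may escape in finite backward time, which is recorded by $\Omega$, and they may merge, which is recorded by the fibres of $p$. In Koopman terms, the state is a continuous function of the $n$ continuous eigenfunctions $y_1,\dots,y_n$, provided that observables may depend on the past. This remains true for finite-time stable systems, which have no non-constant eigenfunctions on the state space itself.

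Some questions remain. We prove only continuity of $p$, and we do not know which further regularity can be achieved in the presence of sliding. Corollary~\ref{cor:class} describes the possible fibres when merging is confined to $x_*$; we have no such description for general Filippov systems. Finally, forward uniqueness is essential in Step~2, and we have not treated inclusions without it, nor attractors other than points.

\end{document}
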